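\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\GM}{\mathcal G}
\newcommand{\Poi}{\mathcal P}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{\Large A Szeg\H{o} theorem for best approximation by short cosine sums\\ and its application to Bessel functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

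\begin{abstract}
This paper studies best uniform approximation by short exponential and cosine sums on long symmetric intervals. Let $f$ be the Fourier transform of a positive measure on $[-1,1]$ that satisfies Szeg\H{o}'s condition, and let $B=\rho n$ with fixed $0<\rho<\pi$. We find the exact asymptotics, including the constant, of the distance on $[-B,B]$ from $f$ to the sums of $n$ exponentials with arbitrary complex frequencies. This distance is asymptotically attained with real frequencies and positive coefficients, and by cosine sums if $f$ and $n$ are even. Conversely, for large $n$, a real-valued cosine sum whose error is within an explicit factor of the optimum must have such parameters. If the measure is multiplied by a real polynomial, we obtain the exact order of the error and the limit distribution of the frequencies of all near-best sums. For Bessel functions, this distribution has the shape that was observed in computations with Prony's method and ESPIRA.
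\end{abstract}

\section{Introduction}

Our subject is the approximation of an even function on an interval $[0,B]$ by a cosine sum
\begin{equation}\label{cos}
s(t)=\sum_{j=1}^M\gamma_j\cos(\phi_jt)
\end{equation}
in which both the coefficients and the frequencies are free. Derevianko, Plonka and Razavi \cite{DPR} developed versions of ESPRIT and ESPIRA for this model, with the aim of keeping the parameters real. They applied them to a multiple of $J_3(t)/t$ with $B=126$ and $M=25$. Like Cuyt, Lee and Wu \cite{CLW} before them, they found real frequencies in $[0,1]$ that crowd near $1$. These computations raise three questions.
\begin{enumerate}
\item How small is the best possible error when $B$ and $M$ grow together?
\item Is anything lost by requiring real frequencies, and why do good approximations have them?
\item Which law do the frequencies follow?
\end{enumerate}

We answer these questions for functions of the form
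\begin{equation}\label{f}
f(t)=\int_{-1}^1e^{ixt}q(x)\,d\mu(x),\qquad d\mu=\frac{w(x)\,dx}{\sqrt{1-x^2}}+d\mu_s .
\end{equation}
Here $\mu$ is a finite positive measure with infinite support and singular part $\mu_s$, and $q\ne0$ is a real polynomial of degree $\ell$. For $q=1$ the function $f$ is positive definite. We call $\mu$ a \emph{Szeg\H{o} measure} if $\int_{-1}^1\log w(x)\,(1-x^2)^{-1/2}dx>-\infty$. The sinc function and the Bessel functions considered in \cite{DPR} are of the form \eqref{f} with a Szeg\H{o} measure.

Let $\Sigma_n$ be the set of sums $s(t)=\sum_j\gamma_je^{ix_jt}$ with at most $n$ terms, where $\gamma_j\in\C\setminus\{0\}$ and the frequencies $x_j\in\C$ are distinct. Put
\[
E_n(f,B)=\inf_{s\in\Sigma_n}\|f-s\|,\qquad \|g\|=\max_{|t|\le B}|g(t)|.
\]
Every sum \eqref{cos} lies in $\Sigma_{2M}$, and for even functions $\|\cdot\|$ is the maximum over $[0,B]$. We fix $\rho\in(0,\pi)$, take $B=\rho n$, and let $n\to\infty$. Consider the elliptic integrals
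\[
N(\beta)=\int_0^1\sqrt{\frac{\beta^2-x^2}{1-x^2}}\,dx,\qquad
I(\beta)=\int_1^\beta\sqrt{\frac{\beta^2-x^2}{x^2-1}}\,dx .
\]
Since $N$ increases from $1$ to $\infty$ on $[1,\infty)$, the equation $N(\beta)=\pi/\rho$ has a unique solution $\beta>1$. The derivatives $dN/d\beta=K$ and $dI/d\beta=K'$ are the complete elliptic integrals of the first kind for the modulus $1/\beta$ and for the complementary modulus. We set
\begin{equation}\label{epsn}
\eps_n=\sqrt{\frac{2\pi}{B}}\,\frac{e^{-BI(\beta)}}{(\beta^2-1)^{1/4}},\qquad L=\frac{\pi K'}{2K},
\end{equation}
and we define two probability measures on $[-1,1]$,
\begin{equation}\label{meas}
d\omega=\frac{\beta\,dx}{2K\sqrt{(1-x^2)(\beta^2-x^2)}},\qquad
d\sigma=\frac1{2N(\beta)}\sqrt{\frac{\beta^2-x^2}{1-x^2}}\,dx .
\end{equation}

Our main result, Theorem \ref{main}, states that for $q=1$ and every Szeg\H{o} measure
\begin{equation}\label{mainformula}
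E_n(f,B)=(2+o(1))\,\eps_n\exp\int_{-1}^1\log w\,d\omega .
\end{equation}
Real frequencies and positive coefficients suffice to reach this error. Under the same assumptions, Theorem \ref{real} shows that they are also forced. If $1\le C<e^L$ and $M$ is large, every real-valued sum \eqref{cos} with error at most $CE_{2M}(f,B)$ has positive coefficients and, up to sign, all its frequencies in $(0,1)$. For a Szeg\H{o} measure and general $q$, Theorem \ref{signed} shows that $E_n(f,B)$ has the exact order $\eps_n$. It also shows that sums with error at most $e^{o(n)}\eps_n$ have the limit frequency distribution $\sigma$, whichever method produced them.

Error theory for exponential sums is most developed for completely monotone functions, where real exponents and alternation arguments are available, see \cite{Braess}. Upper bounds for the Gaussian, obtained from Gauss quadrature, are given in \cite{DP,PRC}, and local estimates for $J_0$ in \cite{CD}. On a one-sided interval, damped exponentials can reduce the number of terms drastically \cite{BM05,Huang}. That is a different problem from ours, because a cosine sum approximates on both sides of the origin.

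The closest earlier work concerns quadrature for bandlimited functions, since a sum with real frequencies is a quadrature rule for the functions $x\mapsto e^{ixt}$, $|t|\le B$. Such rules were constructed by Xiao, Rokhlin and Yarvin \cite{XRY} and by Beylkin and Monz\'on \cite{BM02}, and error bounds in terms of prolate eigenvalues appear in \cite{XRY,OR}. The gain of a factor $\pi/2$ over polynomial rules, which corresponds to our threshold $\rho=\pi$, is familiar there \cite{Tre}. The exponent in \eqref{epsn} is the one that governs the decay of these eigenvalues \cite{Slepian,BK}. To our knowledge, the published literature contains neither the exact order or constant of the best error nor a proof that a small error determines the location of the frequencies.

Formula \eqref{mainformula} has models in rational approximation, see \cite{Apt,BSW}. From that theory we borrow Gauss quadrature with a varying weight \cite{GL} and extremal problems of Szeg\H{o} type \cite{Widom,Totik}. The use of nonnegative test functions that vanish at the nodes is also classical. The main difficulty in our setting is that oscillating exponentials do not form a Chebyshev system on a long interval, so alternation gives no lower bound. We replace it by a dual functional that is built from Mathieu functions and adapted to the competing sum.

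Section \ref{s2} introduces the varying weight and proves an inequality for nonnegative polynomials. In Section \ref{s3} we construct the approximations and bound their error. The matching lower bounds are proved in Section \ref{s4}. Section \ref{s5} contains the main theorems, which are applied to Bessel functions in Section \ref{s6}.

We write $N$ and $I$ for $N(\beta)$ and $I(\beta)$, so that $BN=\pi n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $\asymp$ means that a quotient lies between two such constants for large $n$. Subscripts $\pm$ on analytic functions denote boundary values from the upper and lower half-plane. For a measure $\tilde\mu$, the symbol $d\tilde\mu/d\omega$ refers to its absolutely continuous part.

\section{Polynomials with a varying weight}\label{s2}

\subsection{Two real sets and an annulus}

Let
\[
\Delta=[-1,1],\quad \Delta_*=\{x\in\R:|x|\ge\beta\}\cup\{\infty\},\quad
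\Omega=\C\setminus\Delta_*,\quad \Omega_*=\overline\C\setminus\Delta .
\]
The function $\zeta(z)=z-\sqrt{z^2-1}$ maps $\Omega_*$ onto the unit disc, and we use it to define the Hardy spaces $H^p(\Omega_*)$. Let $\Gamma_\eta$ be the positively oriented ellipse $|\zeta|=e^{-\eta}$. All ellipses below are thin enough to lie in $\Omega$. For $u\in L^1(\omega)$, let $\Poi u$ be the Poisson integral in $\Omega_*$ with boundary values $u$ on both sides of $\Delta$. With principal branches, put
\[
A(z)=(\beta^2-z^2)^{-1/4},\qquad D_0(z)=\frac1{\beta+\sqrt{\beta^2-z^2}},\qquad
W(z)=\Big(\frac{z^2-\beta^2}{z^2-1}\Big)^{1/2}.
\]
The functions $A$ and $D_0$ are analytic and zero-free in $\Omega$, and $|D_0(z)|$ is comparable to $1/(1+|z|)$ there. Integrating in the upper half-plane, we define
\[
\Theta(z)=\int_1^zW(y)\,dy,\qquad
\vartheta(z)=\frac{\pi}{2K}\frac{\partial\Theta(z)}{\partial\beta}
=\frac{\pi\beta}{2K}\int_1^z\frac{dy}{\sqrt{(1-y^2)(\beta^2-y^2)}} .
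\]

The Schwarz--Christoffel map $\vartheta$ takes the upper half-plane onto the rectangle $-\pi<\Re\vartheta<0$, $0<\Im\vartheta<L$. It sends $\Delta$ to the bottom side and $\Delta_*$ to the top side. By reflection, $\xi=e^{i\vartheta}$ maps $\Omega\cap\Omega_*$ conformally onto the annulus $e^{-L}<|\xi|<1$. Like $\zeta$, it has winding number $-1$ along $\Gamma_\eta$. Normalized length on the bottom side corresponds to $\omega$, and on the top side it corresponds to
\[
d\omega_*=\frac{\beta\,dx}{2K\sqrt{(x^2-1)(x^2-\beta^2)}},\qquad x\in\Delta_* .
\]
We denote the two geometric means by
\[
\GM(g)=\exp\int_\Delta\log g\,d\omega,\qquad \GM_*(g)=\exp\int_{\Delta_*}\log g\,d\omega_* .
\]

For $\tau\in(-1,1)$ and $x=W(\tau)$ we have
\begin{equation}\label{xtau}
x^2-1=\frac{\beta^2-1}{1-\tau^2},\qquad x^2-\beta^2=\frac{(\beta^2-1)\tau^2}{1-\tau^2},\qquad W(\pm x)=|\tau| .
\end{equation}
Substitution shows that $W:[0,1)\to[\beta,\infty)$ carries $\omega$ to $\omega_*$. Therefore
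\begin{equation}\label{push}
\int g\,d\omega_*=\frac12\int\big(g(W(\tau))+g(-W(\tau))\big)\,d\omega(\tau).
\end{equation}
Moreover $|\pi/2+\vartheta(\tau)|=\pi\omega([0,|\tau|])=\pi\omega_*([\beta,W(\tau)])$. On the inner circle of the annulus this means that
\begin{equation}\label{corr}
\xi=ie^{-L}e^{\mp i\vartheta(\tau)}\quad\text{corresponds to the point}\quad \mp W(\tau)\in\Delta_* .
\end{equation}

Let $\T$ be the real algebra of finite sums $\sum_jd_j\xi^j$ with $d_j=d_{-j}\in\R$. Since $\xi_+\xi_-=1$ on $\Delta$, its elements are analytic in $\Omega$ and real on $\Delta$. Their real parts and moduli agree on the two sides of $\Delta_*$. Let $\T_+$ consist of the elements that are positive on $\Delta$ and have no zero in the closed annulus.

\begin{lemma}\label{geo}
\begin{enumerate}
\item[(a)] If $D\in\T_+$, or $D=D_0^me^v$ with $m\in\mathbb N$ and $v\in\T$, then $\GM_*(|D|)=\GM(D)$.
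\item[(b)] We have $\int\Poi u\,d\omega_*=\int u\,d\omega$ for $u\in L^1(\omega)$, and $\GM_*(|\zeta|)=e^{-L}$. If $F\in H^1(\Omega_*)$ vanishes at $\infty$ to order at least $r\ge0$, then
\[
\int(|F_+|+|F_-|)\,d\omega\ge2e^{rL}\,\GM_*(|F|).
\]
\item[(c)] Let $g$ be real and continuous on $\Delta_*$. Then $g-\int g\,d\omega_*$ is a uniform limit on $\Delta_*$ of functions $\Re v-\Poi v$ with $v\in\T$, and $v$ can be taken even if $g$ is even. Also, $e^g$ is a uniform limit on $\Delta_*$ of functions $|D|$ with $D\in\T_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The mean of a harmonic function over the circle $|\xi|=e^{-y}$ is an affine function of $y\in(0,L)$, with slope given by the flux. The flux is zero if the function is harmonic in $\Omega$ or in $\Omega_*$. For $\log|\zeta|$ the mean is $-y$. The logarithmic singularities on the inner circle are uniformly integrable, so we may let $y\to0$ and $y\to L$. This gives (a) and the first two claims in (b).

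The function $\log|F|-r\log|\zeta|$ is at most the Poisson integral of its boundary values. Integrating against $\omega_*$, we get
\[
\int\log|F|\,d\omega_*+rL\le\frac12\int(\log|F_+|+\log|F_-|)\,d\omega .
\]
Jensen's inequality completes (b).

2. On $\Delta_*$ write $\vartheta=\theta+iL$ with $-\pi\le\theta\le0$. For $v_j=(\xi^j+\xi^{-j})/2$ we have
\[
\Re v_j=\cosh(jL)\cos j\theta,\qquad \Poi v_j=\frac{\cos j\theta}{\cosh(jL)}\qquad\text{on }\Delta_* .
\]
The second formula holds because $\Re(\xi^j+e^{-2jL}\xi^{-j})/(1+e^{-2jL})$ extends harmonically across $\Delta_*$ and equals $v_j$ on $\Delta$. Since $\cosh(jL)>1$ for $j\ge1$, the first claim in (c) follows from the density of cosine polynomials. For even $g$, replace $v$ by its even part. For the second claim, choose $v\in\T$ with $\Re v$ close to $g$, and let $D$ be a sufficiently long partial sum of the series $\sum_k v^k/k!$.
\end{proof}

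\subsection{The weight}

The function $\Theta$ is real on $\Delta$. Its real part is $0$ on $[1,\beta]$ and $-2N$ on $[-\beta,-1]$, and its imaginary part equals $I$ on $\Delta_*$. Since $\Re W>0$ in the open upper half-plane, $\Im\Theta>0$ off $\Delta$. The symmetry $\Theta(-\bar z)=-2N-\overline{\Theta(z)}$ gives
\begin{equation}\label{Thetainf}
\Theta(z)=z-N+iI+O(1/z),\qquad z\to\infty .
\end{equation}
Because $BN=\pi n$, the function $e^{iB\Theta/2}$ is real on both gaps between $\Delta$ and $\Delta_*$. It therefore extends by reflection to $\Omega\cap\Omega_*$. We define
\[
Y=e^{iB\Theta/2},\qquad \Phi(z)=\exp\Big(n\int\log(z-x)\,d\sigma(x)\Big),\qquad \Psi=\frac1{Y\Phi}.
\]
These three functions depend on $n$. On every ellipse $\Gamma_\eta$ we have $Y\to0$ uniformly. The function $\Phi$ is analytic and zero-free in $\C\setminus\Delta$, has continuous nonzero boundary values, and satisfies $\Phi(z)/z^n\to1$ at infinity.

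For $x\in\Delta$ we have $\arg\Phi_+(x)=n\pi\sigma([x,1])=-B\Theta(x)/2$. Hence $\Psi_+=\Psi_-=1/|\Phi_\pm|$ on $\Delta$. So $\Psi$ is analytic and zero-free in $\Omega$, and it is positive on $\Delta$.

\begin{lemma}\label{fact}
Let $m\in\{1,2\}$, and let $g_n$ be analytic on and inside $\Gamma_\eta$. Assume that $g_nY^m\to g$ uniformly on $\Gamma_\eta$, where $g$ is analytic and zero-free near $\Gamma_\eta$ and has winding number $j$. Write $g=g_{\rm in}g_{\rm out}$, where $g_{\rm in}$ is analytic and zero-free inside $\Gamma_\eta$, and $g_{\rm out}$ is analytic and zero-free outside, with $g_{\rm out}(z)/z^j\to1$ at infinity.

Then, for large $n$, $g_n$ has $mn+j$ zeros inside $\Gamma_\eta$. The monic polynomial $Z_n$ with these zeros satisfies
\[
\frac{g_n}{Z_n\Psi^m}\to g_{\rm in}\quad\text{uniformly on }\Delta,\qquad
\frac{Z_n}{\Phi^mg_{\rm out}}\to1\quad\text{uniformly on and outside }\Gamma_{2\eta}.
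\]
\end{lemma}

\begin{proof}
The function $1/Y=\Phi\Psi$ has winding number $n$, so the argument principle gives the number of zeros. On $\Gamma_\eta$ we have
\[
\log\frac{g_nY^m}{z^j}=\log\frac{g_n}{Z_n\Psi^m}+\log\frac{Z_n}{z^j\Phi^m}.
\]
With suitable branches, the left side converges uniformly to $\log(g/z^j)$. The first term on the right is analytic inside $\Gamma_\eta$. The second is analytic outside and vanishes at infinity. Both are thus Cauchy integrals of the left side, and they converge as claimed.
\end{proof}

\subsection{An inequality for nonnegative polynomials}

The factor $2$ in the next lemma is the one known from extremal polynomials on an interval, see \cite{Widom}.

\begin{lemma}\label{szego}
Let $\tilde\mu$ be a Szeg\H{o} measure and $r\ge0$ an integer. Let $P_n$ be real polynomials of degree at most $2n-r$ that are nonnegative on $\Delta$, and put $R_n=P_n/\Phi^2$.
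\begin{enumerate}
\item[(a)] On each compact subset of $\Omega_*$ we have $|R_n|\le C\int P_n\Psi^2d\tilde\mu$, where $C$ depends only on this set, on $\beta$ and on $\tilde\mu$.
\item[(b)] If $R_n\to R$ locally uniformly in $\Omega_*$ along a subsequence, then along this subsequence
\[
\liminf\int P_n\Psi^2\,d\tilde\mu\ge2e^{rL}\,\GM(d\tilde\mu/d\omega)\,\GM_*(|R|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $X\in H^2(\Omega_*)$ be an outer function with $|X_\pm|^2=d\tilde\mu/d\omega$. It exists because $\omega$ is comparable to the arcsine measure. The function $R_nX^2$ lies in $H^1(\Omega_*)$ and has boundary modulus $P_n\Psi^2\,d\tilde\mu/d\omega$. This proves (a).

2. For (b) we may assume that the integrals converge to a finite limit. By the theorem of Luk\'acs \cite[Section 1.21]{Szego}, $P_n=p_n^2+(1-x^2)\tilde p_n^2$ with real polynomials of degrees at most $n$ and $n-1$. Put
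\[
F_n=p_nX/\Phi,\qquad \tilde F_n=\sqrt{z^2-1}\,\tilde p_nX/\Phi .
\]
Then $R_nX^2=F_n^2-\tilde F_n^2$, and $|F_n|^2+|\tilde F_n|^2=P_n\Psi^2\,d\tilde\mu/d\omega$ on both sides of $\Delta$. After passing to a further subsequence, $F_n\to F$ and $\tilde F_n\to\tilde F$ weakly in $H^2(\Omega_*)$. The convergence is also locally uniform, so $RX^2=F^2-\tilde F^2$.

On $\Delta$ we have $F_{n,+}=u_nF_{n,-}$ with the unimodular function $u_n=e^{iB\Theta}X_+/X_-$. By the Riemann--Lebesgue lemma, $\int u_nF_-\overline{F_+}\,d\omega\to0$. Expanding the square and using the weak convergence, we obtain
\[
0\le\int|F_{n,+}-F_+-u_nF_-|^2d\omega=\int\big(|F_{n,+}|^2-|F_+|^2-|F_-|^2\big)\,d\omega+o(1).
\]
The same holds for $\tilde F_n$, with $-u_n$ in place of $u_n$. Adding the two inequalities gives
\[
\lim\int P_n\Psi^2d\tilde\mu\ge\sum_\pm\int\big(|F_\pm|^2+|\tilde F_\pm|^2\big)\,d\omega\ge\sum_\pm\int|(RX^2)_\pm|\,d\omega .
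\]
The function $R$ vanishes at $\infty$ to order at least $r$. Now (b) follows from Lemma \ref{geo}(b), which also gives $\GM_*(|X|^2)=\GM(d\tilde\mu/d\omega)$.
\end{proof}

\section{Upper bounds by Gauss quadrature}\label{s3}

Choose $v\in\T$ and put $D=D_0^{\ell+1}e^v$ and $V=\Psi^2/D$. The function $V$ is analytic and zero-free in $\Omega$, and it is positive on $\Delta$. Our approximations come from the Gauss rule for $V\,d\mu$.

\begin{algo}\label{alg}
\emph{Input:} $\mu$, $q$, $n$, $B<\pi n$, and the coefficients of $v$.
\begin{enumerate}
\item Solve $N(\beta)=\pi n/B$.
\item Compute the nodes $x_j\in(-1,1)$ and weights $c_j>0$ of the $n$-point Gauss rule for $V\,d\mu$, where
\[
V(x)=\frac1{D(x)}\exp\Big(-\frac B\pi\int_{-1}^1\log|x-y|\,W(y)\,dy\Big).
\]
\item Set $\gamma_j=c_jq(x_j)/V(x_j)$.
\end{enumerate}
\emph{Output:} $s_n(t)=\sum_{j=1}^n\gamma_je^{ix_jt}$.
\end{algo}

If $\mu$, $q$ and $v$ are even and $n=2M$, the nodes come in pairs $\pm\phi_j$ with $\phi_j\in(0,1)$, and $s_n$ is a cosine sum \eqref{cos}. To study the error, let $\mu_n=\sum_jc_jV(x_j)^{-1}\delta_{x_j}$ and
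\[
H_n(z)=\Phi(z)^2\int\frac{V(x)}{z-x}\,d(\mu-\mu_n)(x).
\]

\begin{lemma}\label{Hn}
Fix a small $\eta>0$. The functions $zH_n(z)$ are bounded outside $\Gamma_{2\eta}$, uniformly for large $n$. Uniformly on compact subsets of $\Delta_*\setminus\{\infty\}$,
\begin{equation}\label{Hbound}
|H_n(x)|\le\frac{2\pi}{\sqrt{x^2-1}}\exp\big(\Poi[\log w-\log D](x)\big)+o(1).
\end{equation}
If $\mu$ is not a Szeg\H{o} measure, the exponential is to be read as $0$.
\end{lemma}

\begin{proof}
1. Let $p$ be a real polynomial of degree $n$ with $p(z)\ne0$. The Gauss rule is exact for the polynomial $x\mapsto(1-p(x)^2/p(z)^2)/(z-x)$. Therefore
\begin{equation}\label{Hp}
H_n(z)=\frac{\Phi(z)^2}{p(z)^2}\int\frac{p(x)^2V(x)}{z-x}\,d(\mu-\mu_n)(x).
\end{equation}
Subtracting from $p^2$ a positive multiple of the squared node polynomial lowers its degree, so $\int p^2Vd\mu_n\le\int p^2Vd\mu$. It follows that
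\begin{equation}\label{Hcomplex}
|H_n(z)|\le\frac{2|\Phi(z)/p(z)|^2}{\operatorname{dist}(z,\Delta)}\int p^2V\,d\mu .
\end{equation}
Let $x_0$ be real with $|x_0|>1$. Taking the node polynomial for $p$ in \eqref{Hp} shows that $x_0H_n(x_0)\ge0$. Since $\mu_n\ge0$, formula \eqref{Hp} with general $p$ then gives
\begin{equation}\label{Hreal}
|H_n(x_0)|\le\frac{\Phi(x_0)^2}{p(x_0)^2}\int\frac{p(x)^2V(x)}{|x_0-x|}\,d\mu(x).
\end{equation}

2. Let $a$ be a real polynomial without zeros in the closed unit disc, and put
\[
g_n=a(\zeta)/Y+a(1/\zeta)\,Y .
\]
The two terms are exchanged across $\Delta$, so $g_n$ is analytic in $\Omega$. It is real on $\Delta$, and $g_nY\to a(\zeta)$ on $\Gamma_\eta$. Lemma \ref{fact} applies with $g_{\rm in}=a(0)$. It yields real polynomials $p_n=a(0)Z_n$ of degree $n$ such that $p_n/\Phi\to a(\zeta)$ outside $\Gamma_{2\eta}$ and $p_n^2\Psi^2=(1+o(1))g_n^2$ on $\Delta$. On $\Delta$ we have
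\[
g_n^2=2|a(\zeta_+)|^2+2\Re\big(a(\zeta_+)^2e^{-iB\Theta}\big)\le4|a(\zeta_+)|^2 .
\]
With $a=1$, estimate \eqref{Hcomplex} proves the first claim.

3. Let $|x_0|\ge\beta$. We insert $p_n$ into \eqref{Hreal} and apply the Riemann--Lebesgue lemma to the absolutely continuous part of $\mu$. This gives
\[
\limsup|H_n(x_0)|\le\frac{2}{a(\zeta(x_0))^2}\int|a(\zeta_+)|^2d\tilde\mu,\qquad
d\tilde\mu=\frac{d\mu+d\mu_s}{D(x)\,|x_0-x|}.
\]
The harmonic measure of $\Omega_*$ at $x_0$ is
\[
d\varpi=\frac{\sqrt{x_0^2-1}\,dx}{\pi|x_0-x|\sqrt{1-x^2}} .
\]
Szeg\H{o}'s theorem \cite[Sections 2.3--2.5]{Simon} states that the infimum of $\int|a(\zeta_+)|^2d\tilde\mu/a(\zeta(x_0))^2$ equals $\exp\int\log(d\tilde\mu/d\varpi)\,d\varpi$. Our restrictions on $a$ do not affect this infimum. Indeed, for the symmetric lift of $\tilde\mu$ to the circle, the minimizers of each degree are real and have no zeros in the closed disc. Since $d\tilde\mu/d\varpi=\pi w/(D\sqrt{x_0^2-1})$, we obtain \eqref{Hbound} pointwise. It is locally uniform because the $H_n$ are equicontinuous and the bound is continuous.
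\end{proof}

\begin{theorem}\label{upper}
Let $f$ be as in \eqref{f}, let $B=\rho n$ with $0<\rho<\pi$, and let $s_n$ be the output of Algorithm \ref{alg}.
\begin{enumerate}
\item[(a)] For every fixed $v\in\T$, in particular for $v=0$, we have $\|f-s_n\|=O(\eps_n)$.
\item[(b)] Let $q=1$. For every $\delta>0$ there is $v\in\T$ with $\limsup\|f-s_n\|/\eps_n\le2\GM(w)+\delta$. If $\mu$ is even, $v$ can be taken even.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We write Cauchy's formula for $e^{ixt}q(x)/V(x)$ and integrate it against $V\,d(\mu-\mu_n)$. Since $1/(V\Phi^2)=DY^2$, the result is
\[
f(t)-s_n(t)=\frac1{2\pi i}\int_{\Gamma_{2\eta}}e^{izt}Y(z)^2\Lambda_n(z)\,dz,\qquad\Lambda_n=qDH_n .
\]
Let $t=B\tau$ with $|\tau|\le1$. For fixed $n$, the function $e^{izt}Y(z)^2$ is bounded by \eqref{Thetainf}, and $\Lambda_n(z)=O(|z|^{-2})$. We may thus move the contour onto the two sides of $\Delta_*$. With $\Xi=\Re\Theta$ we get
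\begin{equation}\label{osc}
|f(B\tau)-s_n(B\tau)|\le\frac{e^{-BI}}{2\pi}\sum_\pm\Big|\int_{|x|>\beta}\Lambda_{n,\pm}(x)\,e^{iB(\tau x\pm\Xi(x))}dx\Big| .
\end{equation}
For $|x|>\beta$ we have $\Xi'=W\in(0,1)$ and
\[
|\Xi''(x)|=|W'(x)|=\frac{(\beta^2-1)|x|}{(x^2-1)^{3/2}(x^2-\beta^2)^{1/2}} .
\]

2. By Lemma \ref{Hn} and Cauchy's estimates, the following bounds are uniform for large $n$. The functions $\Lambda_{n,\pm}$ are bounded and of bounded variation on $\beta\le|x|\le2\beta$. Each of their derivatives is locally bounded on $|x|>\beta$. For $|x|\ge2\beta$ they satisfy $|\Lambda_{n,\pm}|\le C|x|^{-2}$ and $|\Lambda_{n,\pm}'|\le C|x|^{-3}$.

For small $\alpha>0$, we split the integrals with smooth, piecewise monotone cutoffs. One part is supported in $|x|\le\beta+\alpha$, one in $|x|\ge1/\alpha$, and the middle part in a compact subset of $|x|>\beta$. Van der Corput's lemma \cite[Chapter VIII, \S1.2]{Stein} bounds the integral over an interval by $C(B\inf|\Xi''|)^{-1/2}$ times the sum of the supremum and the variation of the amplitude. Hence the first part is $O(B^{-1/2}\alpha^{1/4})$. Summation over dyadic intervals shows that the second is $O(B^{-1/2}\alpha^{1/2})$.

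To the middle part we apply the method of stationary phase \cite[Section 7.7]{Hor}. By \eqref{xtau}, at most one of the two integrals has stationary points, and these are $\pm W(\tau)$. A stationary point $x$ contributes at most $(2\pi)^{1/2}(B|W'(x)|)^{-1/2}|\Lambda_{n,\pm}(x)|$. The remainder is $O(1/B)$ uniformly in $\tau$. This proves (a).

3. Now let $q=1$. We use \eqref{Hbound} in the middle part, and let first $n\to\infty$ and then $\alpha\to0$. From \eqref{osc} we obtain
\begin{equation}\label{supU}
\limsup\frac{\|f-s_n\|}{\eps_n}\le2(\beta^2-1)^{1/4}\sup_{\Delta_*}U,\qquad U=U_0\exp(\Re v-\Poi v),
\end{equation}
where
\[
U_0=|D_0|\exp\big(\Poi[\log w-\log D_0]\big)\,Q,\qquad Q(x)=\big((x^2-1)|W'(x)|\big)^{-1/2}.
\]
If $\mu$ is not a Szeg\H{o} measure, then $U=0$ and we are done. Otherwise $U_0$ is continuous on $\Delta_*$ and vanishes only at $\pm\beta$ and $\infty$, and $\log U_0\in L^1(\omega_*)$. We apply Lemma \ref{geo}(c) to $g=-\log(U_0+\delta')$ with $\delta'>0$. This gives $v$ with $\sup U\le e^{\delta'}\GM_*(U_0+\delta')$, and $v$ is even if $\mu$ is. As $\delta'\to0$, the bound tends to $\GM_*(U_0)$, which equals $\GM(w)\GM_*(Q)$ by Lemma \ref{geo}(a,b).

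It remains to compute $\GM_*(Q)$. By \eqref{xtau},
\[
k(\tau):=Q(W(\tau))^4=\frac{\tau^2}{(1-\tau^2)(\beta^2-\tau^2)},\qquad
k(\tau)\,k\Big(\frac{\beta}{W(\tau)}\Big)=\frac1{(\beta^2-1)^2}.
\]
The map $x\mapsto\beta/x$ carries $\omega_*$ to $\omega$, so $\tau\mapsto\beta/W(\tau)$ preserves $\omega$ on $(0,1)$. Thus $\GM(k)=1/(\beta^2-1)$ and $\GM_*(Q)=(\beta^2-1)^{-1/4}$. Now (b) follows from \eqref{supU}.
\end{proof}

\section{Lower bounds by Mathieu functions}\label{s4}

For $h\in L^1[-1,1]$, extended by zero, we write $\hat h(z)=\int_{-1}^1e^{iBz\tau}h(\tau)\,d\tau$ and denote its norm by $\|h\|_1$. If $s=\sum_j\gamma_je^{ix_jt}$ and $\nu\in L^1[-1,1]$, then
\begin{equation}\label{dual}
\Big|\int\hat\nu\,q\,d\mu-\sum_j\gamma_j\hat\nu(x_j)\Big|=\Big|\int_{-1}^1(f-s)(B\tau)\,\nu(\tau)\,d\tau\Big|\le\|f-s\|\,\|\nu\|_1 .
\end{equation}
We shall take for $\hat\nu$ a combination of Mathieu functions, remove its zeros near $\Delta$, and insert zeros at the frequencies of $s$.

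\subsection{Mathieu functions}

Consider $\mathcal L=-d^2/du^2+B^2\cos^2u$ on $(0,\pi)$ with Neumann boundary conditions. Its eigenvalues are $B^2\beta_k^2$ with $0<\beta_0<\beta_1<\cdots$, and its eigenfunctions are the Mathieu functions $\mathrm{ce}_k(u,B^2/4)$. We write them as $\psi_k(\cos u)$, where $\psi_k$ is entire and has the parity of $k$. They satisfy the classical integral equation \cite[\S28.10]{DLMF}
\begin{equation}\label{inteq}
\int_{-1}^1e^{iBz\tau}\frac{\psi_k(\tau)}{\sqrt{1-\tau^2}}\,d\tau=\lambda_k\psi_k(z),\qquad z\in\C .
\end{equation}
When $\beta_k>1$ we normalize by $\psi_k(1)=(\beta_k^2-1)^{-1/4}$. We write $A_k$ and $\Theta_k$ for $A$ and $\Theta$ with $\beta_k$ in place of $\beta$. The following facts are standard consequences of Liouville--Green theory. We include their derivation in order to fix the constants.

\begin{lemma}\label{mathieu}
Let $B\to\infty$. Uniformly for $\beta_k$ in a compact subset of $(1,\infty)$, and for $z$ with $\Im z\ge0$ in a fixed small neighbourhood of $\Delta$,
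\begin{align}
BN(\beta_k)&=k\pi/2+O(1/B),\label{quant}\\
\psi_k(z)&=A_k(z)\cos(B\Theta_k(z))+O\big(B^{-1}e^{B\Im\Theta_k(z)}\big),\label{wkb}\\
\lambda_k&=i^k\sqrt{2\pi/B}\,(\beta_k^2-1)^{-1/4}e^{-BI(\beta_k)}\big(1+O(1/B)\big).\label{lam}
\end{align}
For large $B$, these formulas cover all $k$ with $k/B$ in a given compact subset of $(2/\pi,\infty)$.
\end{lemma}

\begin{proof}
1. The equation $y''+B^2(\beta_k^2-\cos^2u)y=0$ has no turning point in a strip around the real axis. In a thin strip, the imaginary part of the phase $\int_0^u(\beta_k^2-\cos^2)^{1/2}$ is monotone on vertical segments. The Liouville--Green approximation \cite[Chapter 6]{Olver} for the solution with $y'(0)=0$ therefore gives \eqref{wkb}. The corresponding formula for $y'$, the condition $y'(\pi)=0$ and the number $k$ of zeros give \eqref{quant}. The same approximation holds for any value of the eigenvalue parameter in this range, so the last claim follows from Sturm's comparison theorem.

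2. The function $y(u)=\psi_k(\cosh u)$ solves $y''=B^2p^2y$ on $[0,\infty)$, where $p^2=\beta_k^2-\cosh^2u$. There is one simple turning point $u_0$, and $\int_0^{u_0}p=I(\beta_k)$. Since $|p|$ grows exponentially, the error-control integral converges at infinity. The Airy approximation \cite[Chapter 11, Theorem 3.1]{Olver} thus holds on all of $[0,\infty)$ with error $O(1/B)$.

It provides two solutions, which near $u=0$ are $p^{-1/2}\exp(\pm B\int_0^up)(1+O(1/B))$. Beyond $u_0$, the first is
\[
2e^{BI(\beta_k)}|p|^{-1/2}\Big(\cos\Big(B\int_{u_0}^u|p|-\frac\pi4\Big)+O(1/B)\Big),
\]
and the second is $O(e^{-BI(\beta_k)}|p|^{-1/2})$. By the initial conditions, both enter $y$ with coefficient $\frac12+O(1/B)$. Using \eqref{Thetainf} and \eqref{quant}, we find for $x\to+\infty$
\[
\psi_k(x)=e^{BI(\beta_k)}x^{-1/2}\big(\cos(Bx-\tfrac{k\pi}2-\tfrac\pi4)+O(1/B)+o(1)\big).
\]
For fixed $B$ and $z=x\to+\infty$, the endpoint contributions show that the left side of \eqref{inteq} is
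\[
i^k\psi_k(1)\sqrt{2\pi/(Bx)}\,\big(\cos(Bx-\tfrac{k\pi}2-\tfrac\pi4)+o(1)\big).
\]
Comparing the two expressions gives \eqref{lam}.
\end{proof}

For fixed $j\in\mathbb Z$, formula \eqref{quant} gives $\beta_{2n+j}=\beta+j\pi/(2KB)+O(B^{-2})$. Hence $B\Theta_{2n+j}=B\Theta+j\vartheta+O(1/B)$ and $BI(\beta_{2n+j})=BI+jL+O(1/B)$. With $\lambda=\lambda_{2n}$ we conclude that
\begin{align}
&|\lambda|/\eps_n\to1,\qquad \lambda_{2n+j}/\lambda\to(ie^{-L})^j,\label{m1}\\
&\psi_{2n+j}=A\cos(B\Theta+j\vartheta)+o(1)\quad\text{uniformly on }\Delta,\label{m2}\\
&\psi_{2n+j}Y^2\to\tfrac12A\,\xi^{-j}\quad\text{uniformly on }\Gamma_\eta\text{, for small }\eta.\label{m3}
\end{align}
For $\beta_k$ in a compact subset of $(1,\infty)$, formula \eqref{wkb} also gives
\begin{equation}\label{m4}
|\psi_k|\le Ce^{C\eta B}\quad\text{on and inside }\Gamma_{4\eta},
\end{equation}
with $C$ independent of the small number $\eta$.

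\subsection{Exchanging zeros}

Fix $\eta$ with $\cosh4\eta<\beta$. Let $\chi:\R\to[0,1]$ be smooth, with $\chi(x)=0$ for $|x|\le\cosh3\eta$ and $\chi(x)=1$ for $|x|\ge\cosh4\eta$.

Let $S$ be analytic on and outside $\Gamma_{2\eta}$, including $\infty$. Then $\chi S-S(\infty)$ and its derivative lie in $L^2(\R)$, with norms at most $C\max_{\Gamma_{2\eta}}|S|$. By Plancherel's theorem and the Cauchy--Schwarz inequality, there is a complex measure $\kappa_S$ on $\R$, depending linearly on $S$, such that
\begin{equation}\label{kappa}
\int e^{ixy}\,d\kappa_S(y)=\chi(x)S(x),\qquad |\kappa_S|(\R)\le C\max_{\Gamma_{2\eta}}|S| .
\end{equation}
We put $(\mathcal M_Sh)(\tau)=\int h(\tau-y/B)\,d\kappa_S(y)$, so that $\|\mathcal M_Sh\|_1\le|\kappa_S|(\R)\,\|h\|_1$.

\begin{lemma}\label{mult}
\begin{enumerate}
\item[(a)] Let $h\in L^1[-1,1]$, and let $Z$ be a polynomial with all zeros inside $\Gamma_\eta$ such that $\hat h/Z$ is entire. Let $S=P/Z$ with a polynomial $P$ of degree at most $\deg Z$. Then $\hat hS=\hat\nu$ for some $\nu\in L^1[-1,1]$, and
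\[
\|\nu-\mathcal M_Sh\|_1\le CB\max_{\Gamma_{4\eta}}|\hat h|\,\max_{\Gamma_{2\eta}}|S| .
\]
\item[(b)] For fixed $S$ as in \eqref{kappa}, $b\in L^1[-1,1]$ and $l\in\mathbb Z\setminus\{0\}$,
\[
\big\|\mathcal M_S\big(be^{ilB\Theta}\big)-S(-lW)\,b\,e^{ilB\Theta}\big\|_1\to0\qquad(B\to\infty).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $\hat h(z_0)=0$, then $\hat h(z)/(z-z_0)$ is the transform of $-iB\int_{-1}^\tau e^{iBz_0(y-\tau)}h(y)\,dy$, and this function vanishes outside $[-1,1]$. Repeating this step and expanding $S$ in partial fractions gives $\nu$.

On the real line, the transform of $\nu-\mathcal M_Sh$ is $(1-\chi)\hat\nu$. It is supported in $|x|\le\cosh4\eta$, and by the maximum principle it is bounded by $\max_{\Gamma_{4\eta}}|\hat hS|$. Fourier inversion now bounds $\nu-\mathcal M_Sh$ almost everywhere, and integration over $[-1,1]$ gives (a).

2. For fixed $y$ and $\tau\in(-1,1)$ we have $B(\Theta(\tau-y/B)-\Theta(\tau))\to-yW(\tau)$. Put $g=be^{ilB\Theta}$. The continuity of translations in $L^1$ gives $\|g(\cdot-y/B)-e^{-ilyW}g\|_1\to0$. We integrate against $\kappa_S$ and use dominated convergence. Since $|lW|\ge\beta$, we have $\chi(-lW)=1$, and (b) follows.
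\end{proof}

\subsection{A lower bound of the right order}

\begin{proposition}\label{crude}
Let $f$ be as in \eqref{f} with a Szeg\H{o} measure $\mu$. There are $\eta,c>0$ such that the following holds for all large $n$. Let $s\in\Sigma_n$, and let $P$ be a real polynomial of degree at most $2n$ that is nonnegative on $\Delta$, vanishes at the frequencies of $s$, and satisfies $\int P\Psi^2q^2d\mu=1$. Then
\[
\|f-s\|\,\max_{\Gamma_{2\eta}}|P/\Phi^2|\ge c\,\eps_n .
\]
\end{proposition}

\begin{proof}
Let $k=2n+\ell$ and $h=\psi_k/\sqrt{1-\tau^2}$. Then $\|h\|_1\le C$, $\hat h=\lambda_k\psi_k$ and $|\lambda_k|\asymp\eps_n$. By \eqref{m4}, we can fix $\eta$ so small that $B\max_{\Gamma_{4\eta}}|\hat h|\to0$.

By \eqref{m3} and Lemma \ref{fact}, $\psi_k$ has $2n+\ell$ zeros inside $\Gamma_\eta$. Let $Z$ be the monic polynomial with these zeros. Then $q\Phi^2/Z$ is bounded on $\Gamma_{2\eta}$ uniformly in $n$, and the real functions $\psi_k/(Z\Psi^2)$ converge uniformly on $\Delta$ to a function without zeros.

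Lemma \ref{mult}(a) with $S=Pq/Z$ gives $\nu$ with
\[
\hat\nu=\lambda_k\,(\psi_k/Z)\,Pq,\qquad \|\nu\|_1\le C\max_{\Gamma_{2\eta}}|P/\Phi^2| .
\]
The function $\hat\nu$ vanishes at the frequencies of $s$, and $|\int\hat\nu\,q\,d\mu|\ge c|\lambda_k|\int P\Psi^2q^2d\mu$. The claim follows from \eqref{dual}.
\end{proof}

\subsection{The sharp lower bound}

Two refinements are needed to reach the exact constant. First, we choose the amplitude of $h$ after the competing sums are known. Second, an optimal dual measure for the maximum norm is concentrated at the extrema of the error. A single oscillation $\cos(B\Theta)$ is not concentrated and loses a factor $\pi/4$. We therefore add higher harmonics, whose transforms can be made negligible near $\Delta$.

\begin{proposition}\label{sharp}
Let $q=1$, let $\mu$ be a Szeg\H{o} measure, and fix an integer $r\ge0$. For $n$ in an infinite set, let $s_n\in\Sigma_n$, and let $P_n\ne0$ be a real polynomial of degree at most $2n-r$ that is nonnegative on $\Delta$. Assume that each term $\gamma_je^{ix_jt}$ of $s_n$ satisfies either $P_n(x_j)=0$, or $x_j\in\Delta$ and $\gamma_j<0$. Then
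\[
\liminf\frac{\|f-s_n\|}{\eps_n}\ge2e^{rL}\,\GM(w).
\]
\end{proposition}

\begin{proof}
We normalize by $\int P_n\Psi^2d\mu=1$. By Lemma \ref{szego}(a), we can pass to a subsequence that realizes the lower limit and along which $P_n/\Phi^2\to R$ locally uniformly in $\Omega_*$. Until step 6 we assume $R\not\equiv0$, so that $R$ has finitely many zeros on $\Delta_*$. Let $0<\delta<1$, and put
\[
\varrho(\tau)=\frac{A(\tau)^2}{\sqrt{1-\tau^2}},\qquad c_0=\frac{2K}\beta,\qquad\text{so that}\quad\varrho\,d\tau=c_0\,d\omega .
\]

1. \emph{The amplitude.} Define a positive continuous function on $\Delta_*$ by $A_*(\pm W(\tau))=A(\tau)$. By \eqref{push}, $\GM_*(A_*)=\GM(A)$. Using Lemma \ref{geo}(c), we approximate $A_*/(|R|+\delta')$, with $\delta'>0$ small, by a function $|D|$. This gives $D=\sum_jd_j\xi^j\in\T_+$ with
\begin{equation}\label{Dchoice}
\GM_*\Big(\frac{|DR|}{A_*}\Big)\ge1-\delta,\qquad\int\Big|\frac{|DR|}{A_*}-1\Big|\,d\omega_*\le\delta .
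\end{equation}
Let
\[
h_1=\sum_jd_j\frac{\lambda}{\lambda_{2n+j}}\,\frac{\psi_{2n+j}}{\sqrt{1-\tau^2}},\qquad\text{so that}\quad\hat h_1=\lambda\sum_jd_j\psi_{2n+j}.
\]
By \eqref{m1}, \eqref{m2} and $d_j=d_{-j}$, we have $h_1=b_1e^{iB\Theta}+b_{-1}e^{-iB\Theta}+o(1)$ in $L^1$, where
\[
b_{\pm1}=\frac{\varrho}{2A}\sum_jd_j\big(ie^{-L}e^{\mp i\vartheta}\big)^j .
\]
By \eqref{corr}, the last sum has modulus $|D(\mp W)|$. Choose measurable real functions $\alpha$ and $\alpha'$ such that $\alpha\pm\alpha'$ is an argument of $b_{\pm1}R(\mp W)$. Then \eqref{push} and \eqref{Dchoice} give
\begin{equation}\label{first}
\sum_\pm\big\|b_{\pm1}R(\mp W)-\tfrac12\varrho\,e^{i\alpha\pm i\alpha'}\big\|_1\le c_0\delta .
\end{equation}

2. \emph{The higher harmonics.} There is a trigonometric polynomial
\[
T(\theta)=\cos\theta+\sum_{2\le|l|\le m}t_le^{il\theta}\qquad\text{with}\qquad\frac1{2\pi}\int_0^{2\pi}|T|\le\frac12+\delta .
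\]
Indeed, let $\mathcal F(\theta)=\sum_{|l|<m}(1-|l|/m)e^{il\theta}\ge0$ be the Fej\'er kernel. For large $m$, the polynomial $T(\theta)=(\mathcal F(\theta)-\mathcal F(\theta+\pi))/(4-4/m)$ has these properties. Each function $R(-lW)$ is smooth on $(-1,1)$ and has finitely many zeros. We can therefore choose $b_l\in C_c^\infty(-1,1)$ such that
\begin{equation}\label{higher}
\sum_{2\le|l|\le m}\big\|b_lR(-lW)-t_l\,\varrho\,e^{i\alpha+il\alpha'}\big\|_1\le c_0\delta .
\end{equation}

3. \emph{Localization of the higher harmonics.} Fix $l$ with $2\le|l|\le m$, and put
\[
g(u)=b_l(\cos u)\,\sin u\;e^{ilB\Theta(\cos u)},\qquad 0<u<\pi .
\]
The derivative of $\Theta(\cos u)$ is $-(\beta^2-\cos^2u)^{1/2}$. For each fixed $j\ge0$, differentiation gives
\[
(B^{-2}\mathcal L)^jg=\big(l^2(\beta^2-\cos^2u)+\cos^2u\big)^jg+O(1/B).
\]
The function in brackets takes its values in $[4\beta^2-3,\,m^2\beta^2]$. So the moments of the spectral measure of $g$ for $B^{-2}\mathcal L$ converge to those of a measure on this interval. By the method of moments, the spectral measures converge weakly.

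Let $\mathcal K$ be the set of all $k$ with $2\beta^2-1\le\beta_k^2\le m^2\beta^2+1$. It follows that the part of the eigenfunction expansion of $g$ with $k\notin\mathcal K$ tends to zero in $L^2(0,\pi)$. We sum over $l$ and return to the variable $\tau$. This gives numbers $e_k$ such that
\[
h_2:=\sum_{k\in\mathcal K}e_k\frac{\psi_k}{\sqrt{1-\tau^2}}=\sum_{2\le|l|\le m}b_le^{ilB\Theta}+o(1)\quad\text{in }L^1[-1,1].
\]
By Lemma \ref{mathieu}, $\mathcal K$ has $O(B)$ elements, and the $L^2(0,\pi)$ norms of its eigenfunctions are bounded below. Hence $e_k=O(1)$. Since $2\beta^2-1>\beta^2$, formula \eqref{lam} gives $|\lambda_k/\lambda|\le Ce^{-cB}$ for $k\in\mathcal K$.

Put $h=h_1+h_2$. By \eqref{inteq} and \eqref{m4}, we can now fix $\eta$ so small that
\begin{equation}\label{small}
\max_{\Gamma_{4\eta}}|\hat h_2/\lambda|\to0,\qquad B\max_{\Gamma_{4\eta}}|\hat h|\to0 .
\end{equation}

4. \emph{The test function.} By \eqref{m3} and \eqref{small}, $(\hat h/\lambda)Y^2\to AD/2$ uniformly on $\Gamma_\eta$. The limit is analytic and zero-free inside $\Gamma_\eta$. Lemma \ref{fact}, with $g_{\rm out}=1$, gives a polynomial $Z_n$ of degree $2n$ that divides $\hat h$. By Lemma \ref{mult}(a) with $S_n=P_n/Z_n$, there is $\nu_n\in L^1[-1,1]$ with $\hat\nu_n=(\hat h/Z_n)P_n$. Lemma \ref{fact} shows that $S_n\to R$ uniformly on $\Gamma_{2\eta}$, and that
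\[
\hat\nu_n/\lambda=(1+o(1))\,\tfrac12AD\,\Psi^2P_n\quad\text{uniformly on }\Delta .
\]
For large $n$, each term of $s_n$ thus satisfies $\Re(\gamma_j\hat\nu_n(x_j)/\lambda)\le0$. We divide \eqref{dual} by $|\lambda|$, take the real part, and use \eqref{m1}. This yields
\begin{equation}\label{key}
\frac{\|f-s_n\|}{\eps_n}\,\|\nu_n\|_1\ge(1+o(1))\int P_n\Psi^2\,\tfrac12AD\,d\mu .
\end{equation}
The measure $\frac12AD\,d\mu$ has density $c_0Dw/(2A)$ with respect to $\omega$. By Lemma \ref{szego}(b), Lemma \ref{geo}(a) and \eqref{Dchoice}, the lower limit of the right side of \eqref{key} is at least
\begin{equation}\label{numer}
e^{rL}c_0\,\GM(w)\,\frac{\GM(D)\,\GM_*(|R|)}{\GM(A)}
=e^{rL}c_0\,\GM(w)\,\GM_*\Big(\frac{|DR|}{A_*}\Big)\ge(1-\delta)\,e^{rL}c_0\,\GM(w).
\end{equation}

5. \emph{The norm of the test function.} By Lemma \ref{mult}(a), \eqref{small} and \eqref{kappa}, we have $\nu_n=\mathcal M_Rh+o(1)$ in $L^1$. Lemma \ref{mult}(b) then gives
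\[
\nu_n=\sum_{1\le|l|\le m}b_l\,R(-lW)\,e^{ilB\Theta}+o(1)\quad\text{in }L^1 .
\]
By \eqref{first} and \eqref{higher}, this sum is within $2c_0\delta$ of $\varrho\,e^{i\alpha}T(B\Theta+\alpha')$ in $L^1$. The integral $\int\varrho\,|T(B\Theta+\alpha')|\,d\tau$ tends to $c_0$ times the mean of $|T|$. To see this, approximate $|T|$ uniformly by trigonometric polynomials and use the Riemann--Lebesgue lemma. Hence
\[
\limsup\|\nu_n\|_1\le c_0\big(\tfrac12+3\delta\big).
\]
We combine this with \eqref{key} and \eqref{numer} and let $\delta\to0$. This proves the claim when $R\not\equiv0$.

6. If $R\equiv0$, take $D=1$ and $h_2=0$. Then \eqref{key} holds as before, and its right side is bounded below by our normalization. Lemma \ref{mult}(a) and \eqref{kappa} give $\|\nu_n\|_1\to0$. Hence $\|f-s_n\|/\eps_n\to\infty$.
\end{proof}

\section{The best error and the frequencies of near-best sums}\label{s5}

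We can now answer the three questions of the introduction. Recall that $\eps_n$, $L$, $\omega$ and $\sigma$ are defined in \eqref{epsn} and \eqref{meas}.

\begin{theorem}\label{main}
Let $f$ be as in \eqref{f} with $q=1$, and let $B=\rho n$ with fixed $0<\rho<\pi$. Then
\[
\lim_{n\to\infty}\sqrt B\,e^{BI(\beta)}E_n(f,B)=\frac{\sqrt{8\pi}}{(\beta^2-1)^{1/4}}\exp\int_{-1}^1\log w\,d\omega ,
\]
where the right side is $0$ if $\mu$ is not a Szeg\H{o} measure. The limit is the same if we admit only frequencies in $(-1,1)$ and positive coefficients. If $\mu$ is even and $n=2M$, it is also the same if we admit only cosine sums \eqref{cos} with $\phi_j\in(0,1)$ and $\gamma_j>0$.
\end{theorem}

\begin{proof}
Theorem \ref{upper}(b) gives the upper bound in all three classes. For a Szeg\H{o} measure and arbitrary $s_n\in\Sigma_n$, Proposition \ref{sharp} with $r=0$ and $P_n=\prod_j(x-x_j)(x-\bar x_j)$ gives the lower bound. For other measures the lower bound is trivial.
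\end{proof}

We call $s$ \emph{Hermitian} if $s(-t)=\overline{s(t)}$ for real $t$. The function $f$ has this symmetry, and so does every real-valued cosine sum, even one with complex parameters. The nonreal frequencies of a Hermitian sum come in conjugate pairs, and its real frequencies have real coefficients.

\begin{theorem}\label{real}
Let $f$ be as in \eqref{f} with $q=1$ and a Szeg\H{o} measure $\mu$, and let $B=\rho n$ with fixed $0<\rho<\pi$. For every $C\ge1$ there is $n_0$ with the following property. If $n\ge n_0$ and $s\in\Sigma_n$ is Hermitian with $\|f-s\|\le CE_n(f,B)$, then at least
\[
n-\frac{\log C}{L}
\]
terms of $s$ have a frequency in $(-1,1)$ and a positive coefficient. In particular, if $C<e^L$, then $s$ has exactly $n$ terms and all of them are of this kind.
\end{theorem}

\begin{proof}
Call a term good if its frequency is in $(-1,1)$ and its coefficient is positive. Let $r$ be the smallest integer with $e^{rL}>C$. Suppose that, for infinitely many $n$, some $s_n$ as in the statement has $n'\le n-r$ good terms.

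Let $P_n$ have a double zero at each good frequency, a simple zero at each frequency in $\C\setminus(-1,1)$, and no other zeros. With a suitable constant factor, $P_n$ is real and nonnegative on $\Delta$. Its degree is at most $2n'+(n-n')\le2n-r$. The remaining terms of $s_n$ have frequencies in $(-1,1)$ and negative coefficients. Proposition \ref{sharp} and Theorem \ref{main} now give
\[
\liminf\frac{\|f-s_n\|}{E_n(f,B)}\ge e^{rL}>C,
\]
a contradiction. So for large $n$ there are at least $n-r+1\ge n-(\log C)/L$ good terms.
\end{proof}

\begin{corollary}\label{exist}
In the setting of Theorem \ref{real}, let $\mu$ be even and $n=2M$. Consider all real-valued sums \eqref{cos} with $\gamma_j,\phi_j\in\C$. For large $M$, this class contains a best approximation to $f$ on $[0,B]$. Every best approximation can be written with $M$ distinct frequencies $\phi_j\in(0,1)$ and coefficients $\gamma_j>0$.
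\end{corollary}

\begin{proof}
By Theorem \ref{main}, the infimum over this class is less than $e^{L/2}E_{2M}(f,B)$ for large $M$. By Theorem \ref{real}, every member of the class whose error is below this bound has the stated form. Along a minimizing sequence, $\sum_j\gamma_j=s(0)$ is bounded. The parameters therefore stay in a compact set, and the infimum is attained.
\end{proof}

For spectral measures that change sign, we obtain the order of the error but not a constant.

\begin{theorem}\label{signed}
Let $f$ be as in \eqref{f} with a Szeg\H{o} measure $\mu$ and a real polynomial $q\ne0$, and let $B=\rho n$ with fixed $0<\rho<\pi$.
\begin{enumerate}
\item[(a)] We have $E_n(f,B)\asymp\eps_n$. Algorithm \ref{alg} with $v=0$ attains this order, with all frequencies in $(-1,1)$.
\item[(b)] There are $c,\eta>0$ such that the following holds for large $n$ and all $0\le r\le n$. If $s\in\Sigma_n$ is Hermitian and has exactly $n-r$ frequencies in $(-1,1)$, then $\|f-s\|\ge ce^{\eta r}\eps_n$. Thus Hermitian sums with error $O(E_n(f,B))$ have $n-O(1)$ frequencies in $(-1,1)$.
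\item[(c)] Let $s_n\in\Sigma_n$ be arbitrary sums with $\|f-s_n\|\le e^{o(n)}\eps_n$. Then their frequencies satisfy $\frac1n\sum_j\delta_{x_j}\to\sigma$ weakly on $\overline\C$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The measure $q^2\,d\mu$ is a Szeg\H{o} measure. For every $P$ as in Proposition \ref{crude}, Lemma \ref{szego}(a) therefore bounds $|P/\Phi^2|$ by a constant on each compact subset of $\Omega_*$. Taking for $P$ a positive multiple of $\prod_j(x-x_j)(x-\bar x_j)$, we obtain $E_n(f,B)\ge c\eps_n$. Theorem \ref{upper}(a) completes (a).

2. For (b), let $P$ have double zeros at the frequencies in $(-1,1)$ and simple zeros at the other frequencies. We normalize it as in Proposition \ref{crude}. Then $\deg P\le2n-r$, so $P/\Phi^2$ vanishes at $\infty$ to order at least $r$. This function is bounded by $C$ on $\Gamma_\eta$. By Schwarz's lemma, it is bounded by $Ce^{-\eta r}$ on $\Gamma_{2\eta}$. Now (b) follows from Proposition \ref{crude}.

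3. For (c), choose $P_n$ as in step 1 and put $u_n=\frac1{2n}\log|P_n/\Phi^2|$. These functions are subharmonic in $\Omega_*$ and at most $C/n$ on each compact subset. Proposition \ref{crude} gives $\max_{\Gamma_{2\eta}}u_n\to0$. By the compactness theorem for subharmonic functions \cite[Theorem 4.1.9]{Hor}, every subsequence has a further subsequence that converges in $L^1_{\rm loc}$ to a subharmonic function $u\le0$ with $\max_{\Gamma_{2\eta}}u=0$. The maximum principle gives $u=0$. Hence $u_n\to0$ in $L^1_{\rm loc}(\Omega_*)$.

Taking Laplacians, we see that $P_n/\Phi^2$ has $o(n)$ zeros in each compact subset of $\Omega_*$, including its zero at $\infty$. So every weak limit point $\tilde\sigma$ of $\frac1n\sum_j\delta_{x_j}$ is a probability measure on $\Delta$. Along the same subsequence, it is the limit of the zero counting measures of $P_n$ divided by $2n$. In the sense of distributions on $\C\setminus\Delta$,
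\[
2\frac{\partial u_n}{\partial z}=\frac{P_n'(z)}{2nP_n(z)}-\int\frac{d\sigma(x)}{z-x}\longrightarrow0 .
\]
Thus $\tilde\sigma$ and $\sigma$ have the same Cauchy transform off $\Delta$. Stieltjes inversion gives $\tilde\sigma=\sigma$.
\end{proof}

\begin{remark}
For the functions in Theorem \ref{signed}, the condition $\rho<\pi$ describes the whole range of geometric convergence. If $\rho\ge\pi$, then $E_n(f,\rho n)\ge E_n(f,\rho'n)$ for every $\rho'<\pi$, and $I(\beta)\to0$ as $\rho'\to\pi$. Since $f$ is bounded, it follows that $E_n(f,\rho n)^{1/n}\to1$. For cosine sums the threshold is $M=B/(2\pi)$.
\end{remark}

\section{Application to Bessel functions}\label{s6}

For an even function $f$, let $E^{\cos}_M(f,B)$ be the infimum of the maximal error on $[0,B]$ over all sums \eqref{cos} with complex parameters.

\begin{corollary}\label{bessel}
Let $M\to\infty$ with fixed ratio $B/M\in(0,2\pi)$, and define $\beta$ by $N(\beta)=2\pi M/B$. For fixed $\nu>-\frac12$,
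\[
E_M^{\cos}\big(t^{-\nu}J_\nu(t),B\big)=(1+o(1))\,\frac{(\beta^2-1)^{\nu/2-1/4}\,e^{-\nu L}}{2^\nu\,\Gamma(\nu+\frac12)}\sqrt{\frac8B}\;e^{-BI(\beta)} .
\]
In particular,
\[
E_M^{\cos}(J_0,B)=(1+o(1))\sqrt{\frac8{\pi B}}\;\frac{e^{-BI(\beta)}}{(\beta^2-1)^{1/4}} .
\]
For each fixed integer $m\ge0$, the best errors for $J_{2m}(t)$ and for $J_{2m+1}(t)/t$ have the exact order $B^{-1/2}e^{-BI(\beta)}$. All these statements remain true if we require $\phi_j\in(0,1)$ and $\gamma_j\in\R$.
\end{corollary}

\begin{proof}
By Poisson's integral, $t^{-\nu}J_\nu(t)$ has the form \eqref{f} with $q=1$, $\mu_s=0$ and
\[
w(x)=\frac{(1-x^2)^\nu}{2^\nu\sqrt\pi\,\Gamma(\nu+\frac12)} .
\]
The function $(z^2-1)\zeta^2=(1-\zeta^2)^2/4$ is outer, so Lemma \ref{geo}(b) gives $\GM_*(x^2-1)=e^{2L}\GM(1-x^2)$. From \eqref{xtau} and \eqref{push} we get $\GM_*(x^2-1)\,\GM(1-x^2)=\beta^2-1$. Hence $\GM(1-x^2)=e^{-L}\sqrt{\beta^2-1}$, and Theorem \ref{main} gives the first two formulas.

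The remaining claims follow from Theorem \ref{signed}(a) and the classical identities
\[
J_{2m}(t)=\frac{(-1)^m}\pi\int_{-1}^1\frac{e^{ixt}\,T_{2m}(x)}{\sqrt{1-x^2}}\,dx,\qquad
\frac{J_{2m+1}(t)}t=\frac{(-1)^m}{(2m+1)\pi}\int_{-1}^1e^{ixt}U_{2m}(x)\sqrt{1-x^2}\,dx,
\]
where $T_{2m}$ and $U_{2m}$ are the Chebyshev polynomials of the first and second kind.
\end{proof}

The functions considered in \cite{DPR} are $BJ_{2m+1}(t)/t$, and their best error therefore has the order $\sqrt B\,e^{-BI(\beta)}$. By Theorem \ref{signed}, real-valued cosine sums that attain this order have all but boundedly many of their frequencies in $(0,1)$, up to sign. These frequencies have the limit density
\[
\frac{B}{2\pi M}\sqrt{\frac{\beta^2-\phi^2}{1-\phi^2}},\qquad0<\phi<1 .
\]
The density is strictly increasing and has an inverse square root singularity at $1$. This agrees with the crowding reported in \cite{CLW,DPR}. The ratio $B/M=126/25$ used in \cite{DPR} lies in the range $B/M<2\pi$ covered here. For $J_0(t)$, $J_1(t)/t$ and $\sin(t)/t$, Corollary \ref{exist} shows in addition that all frequencies of a best real-valued cosine sum are real when $M$ is large.

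\section{Conclusions}

We have studied approximation by $n$ exponentials on $[-\rho n,\rho n]$ with fixed $\rho<\pi$. For the Fourier transform of a Szeg\H{o} measure on $[-1,1]$, the best error is asymptotically an explicit factor times a geometric mean of the spectral density. Complex frequencies do not improve even the constant, and Hermitian sums that come close enough to the optimum have real frequencies and positive coefficients. When the measure is multiplied by a real polynomial, the order of the error and the limit distribution of the frequencies stay the same.

The results are asymptotic, and we give no explicit bound on the size of $n$ at which they take effect. Our construction uses the spectral measure, not samples of $f$. The lower bounds apply to every method, so they provide a benchmark for ESPRIT and ESPIRA. We have not proved that these two algorithms attain it.

\end{document}
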